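# Length-biased equations for the hyperbolic distributions: characterizations at large powers and arithmetic obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinitely divisible laws $C_t,S_t,T_t$, $t>0$, associated with $\cosh,\sinh,\tanh$, and the distributional equations $Z=X+VZ$ and $Z=X_1+VX_2$. Here $Z$ is the length-biased version of $X$, and $V\ge0$ is an independent multiplier. For suitable $V$, the first equation is known to characterize $S_2$ and the second $C_2$. Hu, Lin and Stoyanov asked what happens for general $t$. We prove that for every sufficiently large real $t$, each equation characterizes each of $C_t$ and $T_t$ among the laws with the same mean, for a uniquely determined multiplier. The law $S_t$ never solves the second equation. It solves the first for only finitely many $t$, namely $1$, $2$ and possibly some larger even integers. We also show that $t=2$ is the least value, and an isolated one, for which $C_t$ solves the second equation. The obstructions are zeros of Dirichlet series in their half-plane of absolute convergence. Our thresholds in $t$ are not explicit.

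## 1. Introduction

We consider the positive random variables $C_t,S_t,T_t$ whose Laplace–Stieltjes transforms (LS-transforms) are, respectively,
$$
\Big(\frac1{\cosh\sqrt{2s}}\Big)^t,\qquad \Big(\frac{\sqrt{2s}}{\sinh\sqrt{2s}}\Big)^t,\qquad \Big(\frac{\tanh\sqrt{2s}}{\sqrt{2s}}\Big)^t .
$$
For $t=1,2$ they describe many functionals of Brownian motion; see Biane, Pitman and Yor [3] and Pitman and Yor [11]. Our goal is to decide when they satisfy one of the equations
$$Z\ \stackrel{d}{=}\ X+VZ, \tag{1}$$
$$Z\ \stackrel{d}{=}\ X_1+VX_2. \tag{2}$$
Here $X\sim F$ is nonnegative with mean $\mu\in(0,\infty)$, $X_1$ and $X_2$ are copies of $X$, and $Z$ has the length-biased law $x\,dF(x)/\mu$. The variables on each right-hand side are independent.

By [3, Proposition 2], Eq. (1) characterizes $S_2$ when $V$ has density $v^{-1/2}-1$ on $(0,1)$, and Eq. (2) characterizes $C_2$ when $\sqrt V$ is uniform. Pitman and Yor asked which multipliers make Eq. (1) solvable. This *direct* problem was answered by Iksanov [8]. Hu, Lin and Stoyanov [7] gave another answer within their theory of power-mixture equations.

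Characterizing a prescribed law is the *inverse* problem: $X$ is given and $V$ is unknown. The paper [7] closes by asking whether the property of $C_2$ extends to arbitrary $t$, and it lists the characterization of $C_t,S_t,T_t$ for general $t$ as open. As far as we know, multipliers have been available only for $t\in\{1,2\}$, in cases where the Mellin transform reduces to a single zeta or $L$-function.

We settle the inverse problem for all three families and both equations when $t$ is large. For $S_t$ we settle it for every $t$, apart from finitely many even integers in Eq. (1).

The answer depends on the poles of the moment generating functions. The relative weights of these poles are $n^{-t}$ for $C_t$ and $n^{-2t}$ for $T_t$, with $n$ odd. For large $t$ the first pole dominates, and we construct $V$ by two saddle-point arguments. For $S_t$ all weights have modulus one, so the poles can cancel one another. This leads to zeros of the kind discovered by Davenport and Heilbronn [5] and, for large even $t$, to a variant of Turán's problem on partial sums of the zeta series.

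Section 2 states the results and Section 3 gives the explicit cases. Section 4 contains the lemmas used in the proofs of Section 5. Section 6 describes what remains open.

## 2. Formulation of the problem. Main results

We say that $X$ *solves* Eq. (1), or Eq. (2), if that equation holds for some random variable $V\ge0$. No other condition is imposed on $V$.

By Euler's products, each of the three LS-transforms equals
$$\hat F(s)=\prod_{n\ge1}\Big(1+\frac{s}{bn^2}\Big)^{-td_n}, \tag{3}$$
with the following data, where $D(w)=\sum d_nn^{-w}$.

| $X$ | $b$ | $d_n$ | $D(w)$ | $\mu$ |
|---|---|---|---|---|
| $C_t$ | $\pi^2/8$ | $\mathbf 1\{n\text{ odd}\}$ | $(1-2^{-w})\zeta(w)$ | $t$ |
| $S_t$ | $\pi^2/2$ | $1$ | $\zeta(w)$ | $t/3$ |
| $T_t$ | $\pi^2/8$ | $(-1)^{n-1}$ | $(1-2^{1-w})\zeta(w)$ | $2t/3$ |

Let $Y$ have the density $g(x)=bD(2)^{-1}\sum d_ne^{-bn^2x}$, which is positive on $(0,\infty)$ and does not depend on $t$. Then
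$$\mathsf E[Y^p]=\Gamma(p+1)\,b^{-p}\,\frac{D(2p+2)}{D(2)},\qquad \Re p>-\tfrac12. \tag{4}$$
Write $M_t(p)=\mathsf E[X^p]$. Put $k=1$ for Eq. (1) and $k=0$ for Eq. (2). Lemma 1 shows that a multiplier must satisfy
$$\mathsf E[V^p]=B_t(p):=\mathsf E[Y^p]\,\frac{M_t(k)}{M_t(p+k)}. \tag{5}$$
The problem is to decide whether $B_t$ is the Mellin transform of a probability distribution.

**Theorem 1.** *There is $t_0<\infty$ with the following property. Let $t\ge t_0$ be real, let $X$ be $C_t$ or $T_t$, and choose either Eq. (1) or Eq. (2). Then $X$ solves this equation. The law of $V$ is unique, is concentrated on $(0,1)$, and has a continuous, strictly positive density there. With this $V$, the law of $X$ is the only solution with mean $\mu$.*

The remaining family behaves in the opposite way.

**Theorem 2.** *(a) The set of $t>0$ for which $S_t$ solves Eq. (1) is finite. It contains $1$ and $2$, and any other element is an even integer.*

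*(b) There is no $t>0$ for which $S_t$ solves Eq. (2).*

The next result concerns the particular property of $C_2$ discussed in [7].

**Theorem 3.** *There is $\varepsilon>0$ such that, for $0<t<2+\varepsilon$, the variable $C_t$ solves Eq. (2) if and only if $t=2$.*

Thus the property fails below $t=2$, holds at $t=2$, fails just above it, and holds again for all large $t$.

The proofs also give factorizations of the exponential law, a topic studied by Bertoin and Yor [2].

**Corollary 1.** *If $t$ is sufficiently large and $X$ is $C_t$ or $T_t$, then $VX$ is exponentially distributed for some independent $V\in(0,1)$. For $X=S_t$ there is no $t>0$ and no independent $V\ge0$ with this property.*

## 3. Examples

These cases follow from (5) and the Mellin transforms in [3, Table 1], and we claim no novelty for them. Below, $U,U'$ are uniform on $(0,1)$ and all factors are independent.

**Example 1.** For $S_2$, $M_2(p)$ is proportional to $(2p-1)\Gamma(p+1)b^{-p}\zeta(2p)$. In Eq. (1) this gives $\mathsf E[V^p]=1/((p+1)(2p+1))$, which corresponds to the density $v^{-1/2}-1$.

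For $S_1$, we have $M_1(p)=2\Gamma(p+1)b^{-p}(1-2^{1-2p})\zeta(2p)$, and hence
$$\mathsf E[V^p]=\frac1{(p+1)(2-4^{-p})}.$$
So $S_1$ solves Eq. (1) with $V=4^{-G}U$, where $\mathsf P[G=j]=2^{-j-1}$, $j\ge0$.

**Example 2.** For $C_2$, we have $M_2(p)=(2p+1)\mathsf E[Y^p]$. Thus Eq. (2) holds with $V=U^2$. Eq. (1) also holds, with
$$V=\frac{U\,(U')^{2/3}}{N^2},\qquad \mathsf P[N=n]\ \propto\ n^{-2}\prod_{q\mid n}(1-q^{-2}),\quad n\text{ odd}.$$
Here and below, $q$ denotes a prime. The law of $N$ comes from the Euler product of $D(2p+2)/D(2p+4)$.

## 4. Seven Lemmas

The first lemma uses the standard description of length-biasing for infinitely divisible laws. For Eq. (1), part (b) is a special case of Iksanov's theorem [8].

**Lemma 1.** *(a) Let $X$ be $C_t$, $S_t$ or $T_t$. Eq. (1) is equivalent to $Y\stackrel d=VZ$, and Eq. (2) is equivalent to $Y\stackrel d=VX$. If the equation holds, then $M_t(p)\ne0$ for $\Re p>k-\frac12$, and (5) determines the law of $V$.*

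*(b) If $0<V<1$ a.s., each equation has at most one solution with a given mean.*

**Proof.** (a) By (3), $\mathsf E[e^{-sZ}]=-\hat F'(s)/\mu=\hat F(s)\,\mathsf E[e^{-sY}]$. Cancelling $\hat F$ gives the equivalences. They force $V>0$ a.s. By Tonelli's theorem, both factors then have finite moments of every order greater than $-\frac12$. Hence
$$\mathsf E[V^p]\,M_t(p+k)/M_t(k)=\mathsf E[Y^p],\qquad \Re p>-\tfrac12.$$
The right side has no zeros, by (4).

(b) Let $F$ and $G$ be solutions with mean $\mu$. Eq. (1) reads
$$\hat F(s)=\exp\big(-\mathsf E[(1-\hat F(Vs))/V]\big).$$
So $\Delta(s)=|\hat F(s)-\hat G(s)|/s$ satisfies $\Delta(s)\le\mathsf E[\Delta(Vs)]$. Since $\Delta$ is bounded and $\Delta(0+)=0$, iteration gives $\Delta=0$.

Eq. (2) reads $\hat F(s)=\exp(-\mu\int_0^s\mathsf E[\hat F(Vx)]\,dx)$. Here Gronwall's inequality applies to $\sup_{[0,s]}|\hat F-\hat G|$. ∎

The next four lemmas serve to produce zeros of $M_t$. We write $w=\sigma+iy$ and
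$$\gamma(w)=\frac{\zeta(1-w)}{\zeta(w)}=2(2\pi)^{-w}\Gamma(w)\cos\frac{\pi w}2 .$$
By Stirling's formula, for bounded $\sigma$ and $y\to+\infty$,
$$\gamma(w)=\Big(\frac y{2\pi}\Big)^{\sigma-1/2}e^{i\theta(y)}\big(1+O(1/y)\big),\qquad \theta(y)=y\log\frac y{2\pi e}-\frac\pi4. \tag{6}$$
Put $a=t/2$ and
$$c_n=\frac{\Gamma(n+t)}{n!\,(n+a)^{t-1}},\qquad K_\pm(w)=\sum_{n\ge0}(\pm1)^nc_n(n+a)^{w-1}\quad(\sigma<0),$$
$$L_+(w)=\sum_{n\ge1}e^{i\pi tn}n^{-w},\qquad L_-(w)=\sum_{n\text{ odd}}e^{i\pi tn/2}n^{-w}\quad(\sigma>1).$$
The series $K_\pm$ are of Barnes type. For the connection of such series with the hyperbolic laws, see also Lin and Hu [9].

**Lemma 2.** *Fix $t>0$. The functions $K_\pm$ continue analytically to $\{\sigma<2,\ y>0\}$, and the following hold there.*

*(a) A zero $w$ of $K_+$ gives a zero $p=w/2$ of $\mathsf E[S_t^p]$. A zero $w$ of $K_-$ gives a zero $p=(w-t)/2$ of $\mathsf E[C_t^p]$.*

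*(b) As $y\to\infty$, uniformly for $\sigma$ in compact subsets of $(1,2)$,*
$$\frac{K_+(w)}{\gamma(w)}=L_+(w)+o(1),\qquad \frac{K_-(w)}{2^w\gamma(w)}=L_-(w)+o(1).$$

*(c) If $L_\pm(w_0)=0$ and $\Re w_0>1$, then $K_\pm$ has zeros whose real parts are arbitrarily close to $\Re w_0$.*

**Proof.** Both Mellin transforms are entire. For $\Re p<0$,
$$M_t(p)=\frac1{\Gamma(-p)}\int_0^\infty s^{-p-1}\hat F(s)\,ds. \tag{7}$$
Expand $\hat F$ in powers of $e^{-2\sqrt{2s}}$, as in [3, Section 3.2]. For $\Re p<-t/2$, termwise integration gives
$$\mathsf E[S_t^p]=\frac{2^{3p+1}\Gamma(t-2p)}{\Gamma(t)\Gamma(-p)}K_+(2p),\qquad \mathsf E[C_t^p]=\frac{2^{3p+1+t}\Gamma(-2p)}{\Gamma(t)\Gamma(-p)}K_-(2p+t).$$
We have $c_n=1+O(n^{-2})$. Therefore, up to series converging absolutely for $\sigma<2$, the functions $K_+$ and $K_-$ equal
$$\zeta(1-w,a)\qquad\text{and}\qquad 2^{w-1}\big[\zeta(1-w,\tfrac a2)-\zeta(1-w,\tfrac{a+1}2)\big],$$
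where $\zeta(\cdot,\alpha)$ is the Hurwitz zeta function. This proves the continuation and (a).

Hurwitz's formula [1, Theorem 12.6] states that, for $0<\alpha\le1$ and $\sigma>1$,
$$\zeta(1-w,\alpha)=\frac{\Gamma(w)}{(2\pi)^w}\sum_{n\ge1}\big(e^{-i\pi w/2}e^{2\pi in\alpha}+e^{i\pi w/2}e^{-2\pi in\alpha}\big)n^{-w}.$$
Changing $\alpha$ by an integer changes the left side by finitely many bounded terms. Since $|\gamma(w)|\to\infty$, (b) follows.

In (c) we have $\Re w_0<2$, because $\zeta(2)<2$. Choose $y_j\to\infty$ with $n^{-iy_j}\to1$ for every $n$. The quotients in (b), evaluated at $w+iy_j$, converge locally uniformly to $L_\pm(w)$. Hurwitz's theorem on zeros of limits completes the proof. ∎

The use of multiplicative twists in the next lemma goes back to Bohr.

**Lemma 3.** *Let $f(w)=\sum a_nn^{-w}$, with $|a_n|\le1$ and $a_1\ne0$, have no zeros in $\sigma>\sigma_0$, where $\sigma_0\ge1$. If $\chi$ is completely multiplicative and $|\chi|\le1$, then $f_\chi(w)=\sum a_n\chi(n)n^{-w}$ has no zeros in $\sigma>\sigma_0$.*

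**Proof.** Fix $\sigma_1>\sigma_0$. The vertical translates of $f$ form a normal family. Their limits are close to $a_1$ for large $\sigma$, so they are zero-free by Hurwitz's theorem. Consequently $\inf_{\sigma\ge\sigma_1}|f|>0$.

By Hewitt and Williamson [6], if a Dirichlet series converges absolutely and is bounded away from zero on a closed half-plane, then its reciprocal is an absolutely convergent Dirichlet series there. Twisting preserves products, so $f_\chi\cdot(1/f)_\chi=1$ for $\sigma\ge\sigma_1$. ∎

Lemma 4 is known. It follows from Saias and Weingartner [13] for rational $t$ and from Righetti [12] for irrational $t$. We include a short proof covering both cases.

**Lemma 4.** *If $t$ is not an integer, then $L_+$ and $L_-$ have zeros in $\sigma>1$.*

**Proof.** Suppose that one of them has none, and normalize its coefficients so that $a_1=1$. Take $m=2$ for $L_+$ and $m=3$ for $L_-$. For primes $q>3$,
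$$a_{mq}=a_ma_q\,e^{i\pi t(q-1)}.$$
For some $c>0$, the primes with $\cos\pi t(q-1)\le1-c$ have a divergent sum of reciprocals. For irrational $t$ this follows from Vinogradov's theorem that $tq/2$ is equidistributed modulo 1. For rational $t$, take $q\equiv-1$ modulo twice its denominator.

Choose finite sets $P_j$ of such primes $q>3$ with $\ell_j=\sum_{P_j}1/q\to\infty$. Define a completely multiplicative $\chi$ by $\chi(m)=\xi$, $\chi(q)=\tau\bar a_q/\ell_j$ on $P_j$, and $\chi=0$ at the other primes. Put
$$G_j(\xi,\tau)=\sum a_n\chi(n)/n.$$
If $|\xi|<1$ and $|\tau|<\ell_j$, then $|\chi(n)n^\delta|\le1$ for some $\delta>0$, and Lemma 3 gives $G_j(\xi,\tau)\ne0$. Moreover,
$$|G_j(\xi,\tau)|\le2\prod_{q\in P_j}\Big(1-\frac{|\tau|}{q\ell_j}\Big)^{-1}\longrightarrow2e^{|\tau|}.$$

A subsequence therefore converges on $\{|\xi|<1\}\times\mathbb C$ to an analytic function $G$, with $G(0,0)=\partial_\tau G(0,0)=1$. By Hurwitz's theorem, $G$ has no zeros. Hadamard's theorem gives $G(\xi,\tau)=G(\xi,0)e^{\kappa(\xi)\tau}$, where $\kappa$ is analytic, $|\kappa|\le1$ and $\kappa(0)=1$.

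By the maximum principle, $\kappa\equiv1$. Thus $\partial_\xi\partial_\tau G=\partial_\xi G$ at the origin. This means that $\ell_j^{-1}\sum_{P_j}e^{i\pi t(q-1)}/q\to1$ along the subsequence, contrary to the choice of $P_j$. ∎

Turán asked whether partial sums of the zeta series vanish in $\sigma>1$. Montgomery [10] showed, by choosing suitable twists, that all long partial sums do. We need a similar statement for two other cutoffs.

**Lemma 5.** *There is $\delta>0$ such that, for all sufficiently large real $N$, each of the series*
$$\sum_{n\ge1}e^{-n^2/N^2}n^{-w},\qquad \sum_{n\text{ odd}}e^{in/N}n^{-w}$$
*has a zero with $\sigma>1+\delta/\log N$.*

**Proof.** Denote either series by $f=\sum a_nn^{-w}$. Let $\kappa=1$ for the first and $\kappa=\frac12$ for the second. Put
$$\ell=\log N,\qquad \lambda=2\delta+2\pi i,\qquad w=1+\lambda/\ell,\qquad \beta(v)=(e^{-\lambda v}-e^{-\lambda})/\lambda .$$
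When $\delta=0$, we have $\beta(v)=-\pi^{-1}e^{-i\pi v}\sin\pi v$. This function vanishes at $0$ and has nonconstant argument on $(\frac12,1)$. We may therefore fix a small $\delta>0$ such that
$$\Big|\beta(0)-\int_{1/2}^1\beta(v)\frac{dv}v\Big|<\int_{1/2}^1|\beta(v)|\frac{dv}v. \tag{8}$$

Let $|\tau|\le1$. For primes $q=N^v$ with $\frac12<v<1$, set $\chi(q)=\tau e^{-i\arg\beta(v)}$. Set $\chi(q)=1$ for all other primes. Write $\chi(n)=\sum_{r\mid n}\phi(r)$. The function $\phi$ is multiplicative, with $\phi(q^j)=\chi(q)^{j-1}(\chi(q)-1)$. By Mertens' theorem, $\sum|\phi(r)|/r$ and $\sum|\phi(r)|^2/r$ are bounded. We have
$$f_\chi(w)=\sum_{r\text{ odd}}\phi(r)r^{-w}f_r,\qquad f_r=\sum_{m\ge1}a_{rm}m^{-w}.$$
For the second series we use partial summation and the bound $1/|\sin\alpha|$ for sums of $e^{im\alpha}$ over consecutive odd $m$.

Suppose first that $r\le N$. The terms of $f_r$ with $m>N/r$ contribute $O(1)$. Replacing the remaining nonzero coefficients by 1 also costs $O(1)$. Hence
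$$f_r=\kappa\int_1^{N/r}x^{-w}dx+O(1),\qquad r^{-w}f_r=\frac{\kappa\ell\,\beta(\log r/\ell)+O(1)}r.$$

Now let $r>N$. For the first series, $f_r=O(1)$. For the second, splitting at $m=\ell^3$ gives $f_r=O(\log\ell)$ unless $|\sin(r/N)|<\ell^{-3}$. The exceptional $r$ lie within $2N\ell^{-3}$ of a positive multiple of $\pi N$, so $\sum r^{-\sigma}\ll\ell^{-2}$ over them. By Cauchy–Schwarz, $\sum|\phi(r)|r^{-\sigma}\ll\ell^{-1}$ over them, while always $|f_r|\le\zeta(\sigma)\ll\ell$. Thus all $r>N$ together contribute $O(\log\ell)$.

Every composite $r$ with $\phi(r)\ne0$ exceeds $N$. Mertens' theorem now gives, uniformly in $|\tau|\le1$,
$$\frac{f_\chi(w)}{\kappa\ell}\longrightarrow\beta(0)-\int_{1/2}^1\beta(v)\frac{dv}v+\tau\int_{1/2}^1|\beta(v)|\frac{dv}v .$$
The left side is analytic in $\tau$. By (8) and Rouché's theorem, it vanishes for some $|\tau|<1$ when $N$ is large. Apply Lemma 3 with $\sigma_0=1+\delta/\ell$. ∎

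In the last two lemmas, $X$ is $C_t$ or $T_t$, so $b=\pi^2/8$. Write $\hat F(-z)=\Phi(z)^t$ and $u(z)=z\Phi'(z)/\Phi(z)$. With $z=\vartheta^2/2$, the two cases are
$$\Phi=\frac1{\cos\vartheta},\quad 2u=\vartheta\tan\vartheta;\qquad\qquad \Phi=\frac{\tan\vartheta}\vartheta,\quad 2u=\frac{2\vartheta}{\sin2\vartheta}-1 .$$
The function $\Phi$ is analytic and zero-free off $[b,\infty)$. Let $\Pi=\{u:\Re u\ge-\frac14\}$.

**Lemma 6.** *(a) There is an inverse branch $z(u)$ that is analytic and injective near $\Pi\cup\{\infty\}$ on the Riemann sphere. It maps $[0,\infty]$ increasingly onto $[0,b]$, and $\Im z(u)$ has the sign of $\Im u$.*

*(b) Let $\Re u=-\frac14$. On the ray from $0$ through $z(u)$, the function $|z|^{1/4}|\Phi(z)|$ attains its maximum only at $z(u)$. At this point, $\Re\big(z\,u'(z)\big)<0$.*

**Proof.** Along a ray, the derivative of $\log(|z|^{1/4}|\Phi|)$ with respect to $\log|z|$ is $\Re u+\frac14$. Let $\Omega=\{\vartheta^2/2:|\Re\vartheta|<\pi/2\}$. We first show that on each ray other than the positive axis, this derivative has exactly one zero in $\Omega$, that the zero is simple, and that it gives the strict global maximum.

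On the negative axis this is clear from the formulas for $u$. By symmetry, it remains to treat $\vartheta=\xi(1+i\eta)$, where $\eta>0$ is fixed and $\xi>0$.

For $C_t$, we must minimize $Q(\xi)/\xi$, where $Q=\cos^2\xi+\sinh^2\eta\xi$. The function $\xi Q'-Q$ equals $-1$ at $0$ and is positive at $\pi/2$. Its derivative is $\xi Q''$, and $Q''$ increases strictly on $[0,\pi/2]$. So it has exactly one zero there, and this zero is simple. For $\xi\ge\pi/2$, we have $Q/\xi\ge\xi^{-1}\sinh^2\eta\xi$. This minorant increases, and equality holds at $\pi/2$.

For $T_t$, we must maximize $\xi^{-1/2}|\tan\vartheta|$. It is bounded by the decreasing function $\xi^{-1/2}\coth\eta\xi$, with equality at $\pi/2$. Hence its derivative at $\pi/2$ is negative, and its maximum lies in $\Omega$. Put
$$v=1+2u=\frac{2\vartheta}{\sin2\vartheta}=\prod_{n\ge1}\Big(1-\frac z{bn^2}\Big)^{-1}.$$
Each factor has a nonnegative argument. The sum $\alpha$ of these arguments is less than $\pi$ in $\Omega$, because $2\vartheta$ and $\sin2\vartheta$ have positive real parts. Telescoping and differentiating the product give $v-1=vzP$ and $zv'=vzP_1$, where
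$$P=\sum_n\frac1{bn^2}\prod_{m<n}\Big(1-\frac z{bm^2}\Big),\qquad P_1=\sum_n\frac1{bn^2-z}.$$
If $\Re v\ge\frac12$, then $\alpha<\pi/2$. In that case $P$ and $P_1$ are nonzero, with $\arg P\in[-\alpha,0]$ and $\arg P_1\in[0,\alpha]$.

At a critical point on the ray, $\Re v=\frac12$ and $\arg(v-1)=\pi-\alpha$. So $zv'=(v-1)P_1/P$ has its argument in $[\pi-\alpha,\pi+\alpha]$, and $\Re(zv')<0$. Every critical point in $\Omega$ is thus a nondegenerate maximum, and there is only one.

In both cases the maximum point depends continuously on the ray. It tends to $b$ as the ray approaches the positive axis, since $u\ge0$ on $[0,b)$. These points, together with $b$, bound a Jordan domain which $u$ maps properly onto the interior of $\Pi$. The only zero of $u$ in this domain is the simple zero at $0$; for $T_t$ this follows from $P\ne0$. So the map is conformal, and it is a homeomorphism of the closures.

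On the boundary, $u$ has a simple pole at $b$ and a nonzero derivative elsewhere. The inverse therefore extends analytically and injectively. The remaining assertions follow from real symmetry and $u'(0)>0$. ∎

Define on $\Pi$, with branches that are real on the real axis,
$$H(u)=\int_0^u\log\frac{x}{z(x)}\,dx,\qquad A(u)=\Big(\frac{u\,z'(u)}{z(u)}\Big)^{1/2},\quad A(0)=1.$$
Differentiation shows that
$$H(u)=u\log\frac u{z(u)}-u+\log\Phi(z(u)). \tag{9}$$
By Lemma 6(a), the functions $(1+u)A(u)^2$ and $(1+u)z(u)/u$ are analytic and zero-free on the compact set $\Pi\cup\{\infty\}$. In particular,
$$|A(u)|\asymp|1+u|^{-1/2},\qquad |z(u)|\asymp|u|/|1+u|. \tag{10}$$

**Lemma 7.** *As $t\to\infty$, uniformly on the whole half-plane $\Pi$,*
$$M_t(tu)=t^{tu}\,e^{tH(u)}A(u)\,(1+o(1)). \tag{11}$$

**Proof.** *Step 1 (The boundary line).* Let $u=-\frac14+i\tau$, $p=tu$ and $z=z(u)$. By symmetry, assume $\tau\ge0$. Formula (7) holds also for $T_t$, since $-t/2<\Re p<0$. Rotate its path of integration to the ray through $-z$. This gives
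$$M_t(p)=\frac{(-z)^{-p}\Phi(z)^t}{\Gamma(-p)}\int_{-\infty}^\infty e^{tf(r)}dr,\qquad f(r)=\log\frac{\Phi(ze^r)}{\Phi(z)}-ur .$$
Here $f(0)=f'(0)=0$ and $f''(0)=u/A(u)^2$. We claim that, uniformly in $\tau$,
$$\int e^{tf(r)}dr=\Big(\frac{2\pi}{-tf''(0)}\Big)^{1/2}(1+o(1)). \tag{12}$$
Laplace's method gives (12) uniformly for any family of such functions that satisfies the following conditions with common constants:

- $f$ is analytic and bounded in a disc about $0$, and $\Re f''(0)\le-c<0$;
- $\Re f$ has a negative upper bound outside each real neighbourhood of $0$;
- $\int e^{4\Re f}$ is bounded.

For bounded $\tau$ these conditions follow from Lemma 6(b) and the decay of $\Phi$ along rays.

For large $\tau$ we substitute $r=x/\tau$. Since $u(z)=z/(b-z)+O(1)$ near $b$, we have $\log(z/b)=i/\tau+O(\tau^{-2})$. As $\Phi$ has a simple pole at $b$,
$$f(x/\tau)\longrightarrow-\log(1-ix)-ix\qquad(\tau\to\infty),$$
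locally uniformly in $|\Im x|<1$. For real $x$, the limit has real part $-\frac12\log(1+x^2)$. It remains to control the tails.

Write the ray as $\vartheta=\xi(1+i\eta)$. Then $\eta\sim1/(2\tau)$ and $\xi=\xi_0e^{r/2}$, where $\xi_0=\pi/2+O(\eta^2)$. At $\xi_0$ we have $|\cos\vartheta|\sim\eta\xi_0$. We use the bounds $|\cos\vartheta|^2\ge\cos^2\xi+\eta^2\xi^2$ and $|\tan\vartheta|^2\le1+|\cos\vartheta|^{-2}$, and also $|\sin\vartheta|\ll\xi$ for $\xi\le\pi$. In both cases they give, for large $\tau$,
$$e^{2\Re f}\ll\frac{\xi\eta^2}{(\xi-\pi/2)^2+\eta^2}\ll\frac1{1+x^2}\qquad(\xi\le\pi),$$
$$e^{2\Re f}\le\frac2\xi\Big(\frac{\eta^2\xi^2}{\cos^2\xi+\eta^2\xi^2}+3\eta^2\Big)\le\frac34\qquad(\xi\ge\pi).$$
The integral of the last bracket over $n\pi\le\xi\le(n+1)\pi$ is $O(\eta n)$, and $dx\asymp d\xi/(\eta\xi)$. This interval therefore contributes $O(n^{-2})$ to $\int e^{4\Re f}dx$. All three conditions hold in the variable $x$, and (12) follows.

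Stirling's formula for $\Gamma(-p)$ is uniform on the line, because $\Re(-p)=t/4\to\infty$. Together with (9) and (12), it gives (11) on $\partial\Pi$. The branches agree at $u=-\frac14$, and hence along the line.

*Step 2 (The interior).* Fix a large $t$, and let $E(u)=M_t(tu)\,t^{-tu}e^{-tH(u)}/A(u)$. This function is analytic on $\Pi$. Since $\mathsf E[e^{b'X}]<\infty$ for $b'<b$, we have
$$|M_t(p)|\ll\Gamma(\Re p+1)\,(b')^{-\Re p}\qquad(\Re p\ge0),$$
and $M_t$ is bounded for $-t/4\le\Re p\le0$. Also, for large $|p|$,
$$t^{tu}e^{tH(u)}=\exp\big(p\log(p/(eb))+O(\log|p|)\big).$$
So $E-1$ is of exponential type on $\Pi$, and it is $O(e^{\epsilon u})$ on the positive axis for every $\epsilon>0$. By the Phragmén–Lindelöf theorem [4, Theorem 6.2.4], such a function is bounded by its supremum on $\partial\Pi$. That supremum tends to zero by Step 1. ∎

## 5. Proofs of the main results

**Proof of Theorem 1.**

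*Step 1 (The candidate density).* Let $t$ be large, and continue (4) meromorphically. By Lemma 7, $B_t$ is analytic for $\Re p\ge-\frac32$, except for a simple pole at $p_0$. Here $p_0=-\frac12$ for $C_t$ and $p_0=-1$ for $T_t$.

Put $G(u)=u\log u-u-H(u)$, so that $G'(u)=\log z(u)$. Write $p=\sigma+iy$. If $\sigma\ge2$, or if $\sigma\ge-\frac32$ and $|y|\ge1$, then (4), (11) and Stirling's formula give
$$B_t(p-k)=\kappa_t\,b^{-p}e^{tG(p/t)}\,\frac{p^{1/2-k}}{A(p/t)}\,\omega_t(p). \tag{13}$$
Here $\kappa_t>0$ and $\kappa_t\asymp t^k$. Uniformly in $t$, the factor $\omega_t$ grows at most polynomially and is bounded for $\sigma\ge2$. It tends to 1, uniformly in $y$, when $t$ and $\sigma$ both tend to infinity.

We next estimate the decay on vertical lines. By Lemma 6(a), $z$ is a bi-Lipschitz function of $u/(1+u)$ on the closed disc corresponding to $\Re u\ge0$. Compare a point with its conjugate and with $0$. In the first quadrant this gives
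$$\arg z(u)\ge\frac{\Im z(u)}{|z(u)|}\gg\frac{\Im u}{|u|\,|1+u|}.$$
Consequently, for $\sigma,y>0$,
$$-\frac{\partial}{\partial y}\log\big|e^{tG(p/t)}\big|=\arg z(p/t)\gg\frac{y\,\min(|p|,t)}{|p|^2}. \tag{14}$$
Put $m=\min(\sigma,t)$. Integrating (14), we obtain, with an absolute constant $c>0$,
$$\big|e^{tG(p/t)}\big|\le e^{tG(\sigma/t)}\,(1+y^2/\sigma^2)^{-cm}. \tag{15}$$

We also need a bound that is uniform in $t$ near the imaginary axis. The function $t^pe^{tG(p/t)}$ is bounded at $p=2$. For any fixed $K$, (14) shows that it is $O(|y|^{-K})$ on $\sigma=2$, uniformly for all sufficiently large $t$. By (10), its logarithmic derivative $\log(t\,z(p/t))$ is $O(\log(2+|y|))$ for $-\frac32\le\sigma\le2$ and $|y|\ge1$. Moving horizontally therefore costs only a fixed power of $|y|$. Taking $K$ large, we get
$$|t^pB_t(p)|\ll|y|^{-2}\qquad(-\tfrac32\le\sigma\le1,\ |y|\ge1), \tag{16}$$
uniformly for large $t$. For each fixed large $t$, (14) also gives $B_t=O(|y|^{-2})$ in every strip further to the right.

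We may thus define the real continuous function
$$h_t(x)=\frac1{2\pi i}\int_{\Re p=\sigma}B_t(p)\,x^{-p-1}dp,\qquad x>0,$$
which does not depend on $\sigma>p_0$. Mellin inversion gives $\int_0^\infty x^ph_t(x)\,dx=B_t(p)$ for $\Re p>p_0$. In particular, $\int h_t=1$.

Since $z(u)<b$ for $u>0$, we have $b^{-\sigma}e^{tG(\sigma/t)}\le1$. By (13) and (15), $\int|B_t(\sigma+iy)|\,dy$ grows at most polynomially as $\sigma\to\infty$. Hence $h_t(x)=0$ for $x>1$.

It remains to prove that $h_t>0$ on $(0,1)$ for large $t$. Otherwise there are sequences $t\to\infty$ and $x\in(0,1)$ with $h_t(x)\le0$. Passing to a subsequence, we may assume that $tx$ is bounded or tends to infinity.

*Step 2 (Positivity when $tx$ is bounded).* By (11), $M_t(p)\sim\mu^p$ for bounded $p$. Hence $\mu^pB_t(p)$ converges to the right side of (4), and so does its residue at $p_0$. Move the inversion integrals for $h_t$ and $g$ to $\Re p=-\frac32$. By (16) and dominated convergence,
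$$\big|\mu^{-1}h_t(v/\mu)-g(v)\big|\le o(1)\,\big(v^{-p_0-1}+v^{1/2}\big),$$
uniformly for $v>0$. The function $g$ is positive and continuous, and $v^{p_0+1}g(v)$ tends to the positive residue of (4) as $v\to0$. Since $\mu x$ is bounded, $h_t(x)>0$ for large $t$. This is a contradiction.

*Step 3 (Positivity when $tx\to\infty$).* Choose $\sigma>0$ with $z(\sigma/t)=bx$. By (10), $\sigma\to\infty$, so $m=\min(\sigma,t)\to\infty$. By (13), $h_t(x)$ is a positive multiple of
$$\int_{-\infty}^\infty e^{\psi(p)-\psi(\sigma)}\Big(\frac p\sigma\Big)^{1/2-k}\frac{A(\sigma/t)}{A(p/t)}\,\omega_t(p)\,dv,\qquad p=\sigma\Big(1+\frac{iv}{\sqrt m}\Big),$$
where $\psi(p)=tG(p/t)-p\log(bx)$.

We have $\psi'(\sigma)=0$ and $\psi''(p)=A(p/t)^2/p$. By (10), $\sigma^2\psi''(\sigma)/m\asymp1$. Passing to a subsequence, let this quantity tend to $\beta>0$.

For bounded $v$ we have $p/\sigma\to1$. Then $A(p/t)/A(\sigma/t)\to1$, because $(1+u)A(u)^2$ is continuous and zero-free on $\Pi\cup\{\infty\}$. The integrand thus tends to $e^{-\beta v^2/2}$. By (10) and (15), its modulus is
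$$\ll(1+v^2/m)^{1/2-cm}\ll(1+v^2)^{-1}.$$
The integral converges to a positive number, which is again a contradiction.

So $h_t$ is a probability density for all large $t$. A variable $V$ with this density satisfies (5) on the imaginary axis. Hence $VZ$ or $VX$, according to the equation chosen, has the law of $Y$. Lemma 1 gives all the assertions of the theorem. ∎

**Proof of Theorem 2.** The values $t=1,2$ in (a) are covered by Example 1. By Lemmas 1 and 2(a), a value of $t$ is excluded in (a) once $K_+$ has a zero with $\sigma>1$ and $y>0$.

*Step 1 (Noninteger $t$).* Lemmas 4 and 2(c) give such a zero.

*Step 2 (Odd $t\ge3$).* Now $L_+(w)=-(1-2^{1-w})\zeta(w)$ has no zeros in $\sigma>1$. It vanishes at the boundary points $1+iy_j$, where $y_j=2\pi j/\log2$, $j\ge1$. We show that some nearby zeros of $K_+$ lie to the right of this line.

Since $n+a$ is half an odd integer,
$$2^{w-1}K_+(w)=(1-2^{w-1})\gamma(w)\zeta(w)+R(w),\qquad R(w)=\sum_{m\text{ odd}}r_mm^{w-1}.$$
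Here $r_m=O(m^{-2})$, and $r_1=-1$ because $t\ge3$. Put
$$\zeta_j=\zeta(1+iy_j),\quad R_j=R(1+iy_j),\quad \theta_j=\theta(y_j),\quad x_j=\Re\big(e^{i\theta_j}\zeta_j\bar R_j\big).$$
We use the following classical estimates [14, Sections 3.5, 3.6 and Theorem 4.11]. First, $(\log j)^{-7}\ll|\zeta_j|\ll\log j$. Second, $\zeta'\ll\log^2j$ within distance $1/\log j$ of $1+iy_j$. Third,
$$\zeta_j=\sum_{n\le20J}n^{-1-iy_j}+O(1/J),\qquad J<j\le2J .$$

Let $\langle\cdot\rangle$ denote the average over $J<j\le2J$. Up to $O(1/J)$, the sequence $\zeta_j\bar R_j$ is a combination of sequences $e^{i\lambda j}$, with $\lambda$ real, whose coefficients have absolute sum $O(\log J)$. The second derivative of $\theta_j$ in $j$ is of order $1/J$. Van der Corput's second-derivative test [14, Theorem 5.9] therefore gives
$$\langle e^{i(\nu\theta_j+\lambda j)}\rangle\ll J^{-1/2},\qquad\nu=1,2,$$
uniformly in $\lambda$. Hence
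$$\langle x_j\rangle\ll J^{-1/2}\log J,\qquad \langle x_j^2\rangle=\tfrac12\langle|\zeta_jR_j|^2\rangle+O(J^{-1/2}\log^2J).$$

The numbers $\log_2m$, for odd $m$, are distinct modulo 1. So $\langle|R_j|^2\rangle\to\sum r_m^2\ge1$, and $\langle x_j^2\rangle\gg(\log J)^{-14}$. Since $|x_j|\ll\log J$, we get $\langle|x_j|\rangle\gg(\log J)^{-15}$. The average $\langle x_j\rangle$ is much smaller, so
$$x_j\ge c\,(\log j)^{-15}\quad\text{for infinitely many }j, \tag{17}$$
with some $c>0$.

Set $w=1+iy_j+h\,(y_j/2\pi)^{-1/2}/\log2$. By (6), uniformly for complex $|h|\le j^{1/20}$,
$$2^{w-1}K_+(w)=-h\,e^{i\theta_j}\zeta_j+R_j+O(j^{-1/3}).$$
The linear part vanishes at $h_j=R_je^{-i\theta_j}/\zeta_j$. We have $|h_j|\ll\log^7j$ and $\Re h_j=x_j/|\zeta_j|^2$. By Rouché's theorem, $K_+$ has a zero with $|h-h_j|<j^{-1/4}$ for all large $j$. For large $j$ satisfying (17), this zero has $\Re h>0$, that is, $\sigma>1$.

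*Step 3 (Large even $t$).* Here $a$ is an integer, and for $\sigma<2$,
$$K_+(w)=\zeta(1-w)+\sum_{m\ge1}(W(m)-1)m^{w-1},\qquad W(m)=\prod_{j=1}^{a-1}\Big(1-\frac{j^2}{m^2}\Big).$$
Let $Q^2=\sum_{j<a}j^2\asymp a^3$. For $a\ge16$ and every integer $m\ge1$,
$$0\le e^{-Q^2/m^2}-W(m)\le a^5m^{-4}e^{-Q^2/m^2}.$$
For $m\ge2a$ this follows from $-x-x^2\le\log(1-x)\le-x$ on $[0,\frac12]$. For $m<2a$, use $0\le W(m)\le e^{-Q^2/m^2}$ and $a^5m^{-4}\ge1$. So, for $1<\sigma<2$, replacing $W(m)$ by $e^{-Q^2/m^2}$ changes $K_+$ by
$$O(a^5Q^{\sigma-4})=O(Q^{\sigma-2/3}).$$

Now insert
$$e^{-x}-1=\frac1{2\pi i}\int_{\Re v=-c}\Gamma(v)x^{-v}dv,\qquad \sigma/2<c<1,$$
with $x=Q^2/m^2$. Sum over $m$ and move the line to $\Re v=1$. We cross poles at $v=-w/2$ and $v=0$, and the second residue cancels $\zeta(1-w)$. The result is
$$K_+(w)=\frac1{2\pi i}\int_{\Re v=1}\Gamma(v)Q^{-2v}\gamma(w+2v)\zeta(w+2v)\,dv+\tfrac12\Gamma(-\tfrac w2)Q^w+O(Q^{\sigma-2/3}). \tag{18}$$

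Fix $N$ for which the first series of Lemma 5 has a zero in $\sigma>1$. This zero has $\sigma<2$, since the coefficients are positive and decreasing. For each $\epsilon>0$, the set of $y$ with $|n^{-iy}-1|<\epsilon$ for all $n\le1/\epsilon$ has bounded gaps. We can therefore choose $y_t\sim2\pi QN$ such that $n^{-iy_t}\to1$ for every $n$, as $t\to\infty$ through the even integers.

Replace $w$ by $w+iy_t$ in (18), and divide by $\gamma(w+iy_t)$, whose modulus is of order $Q^{\sigma-1/2}$. The last two terms tend to zero. By (6),
$$Q^{-2v}\,\frac{\gamma(w+iy_t+2v)}{\gamma(w+iy_t)}\longrightarrow N^{2v},$$
and this quotient is $O((1+|v|)^4)$ on $\Re v=1$. Dominated convergence gives, locally uniformly in $1<\sigma<2$,
$$\frac{K_+(w+iy_t)}{\gamma(w+iy_t)}\longrightarrow\frac1{2\pi i}\int_{\Re v=1}\Gamma(v)N^{2v}\zeta(w+2v)\,dv=\sum_{n\ge1}e^{-n^2/N^2}n^{-w}.$$
By Hurwitz's theorem, $K_+$ has a zero with $\sigma>1$ for every sufficiently large even $t$. This proves (a).

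*Step 4 (Eq. (2)).* It suffices to find a zero of $K_+$ with $\sigma>-1$ and $y>0$. By Step 1, we may assume that $t$ is an integer. Suppose there is no such zero. Then, for large $y$, the functions
$$w\longmapsto\frac{\log|K_+(w+iy)|}{\log y}$$
are harmonic on the rectangle $-1<\Re w<\frac32$, $|\Im w|<1$. They are uniformly bounded above, because the Hurwitz zeta function grows polynomially in strips.

For integer $t$, $|L_+|$ is bounded above and away from zero on closed substrips of $\Re w>1$. By Lemma 2(b), our functions therefore converge to $\Re w-\frac12$ where $\Re w>1$. Harnack's inequality and unique continuation extend this convergence to the whole rectangle.

Thus $K_+(-\frac12+iy)\to0$ as $y\to\infty$. This is impossible, since on that line $K_+$ is a nonzero absolutely convergent Dirichlet series, hence almost periodic. Part (b) follows. ∎

**Proof of Theorem 3.** The case $t=2$ is Example 2. By Lemmas 1 and 2(a), a value of $t$ is excluded once $K_-$ has a zero with $\sigma>t-1$ and $y>0$.

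For noninteger $t<2$, Lemmas 4 and 2(c) give a zero with $\sigma>1>t-1$.

For $t=1$, we have $K_-(w)=2^{1-w}L(1-w,\chi_4)$, where $\chi_4$ is the nonprincipal character modulo 4. The nontrivial zeros of this $L$-function give zeros with $0<\sigma<1$.

For $t>2$, put $N=2/(\pi(t-2))$. Then $-L_-$ is the second series of Lemma 5. If $t-2$ is small, it has a zero with
$$\sigma>1+\frac\delta{\log N}>1+\frac2{\pi N}=t-1 .$$
Lemma 2(c) completes the proof. ∎

**Proof of Corollary 1.** In the proof of Theorem 1, take $k=0$ and replace $Y$ by an exponential variable with rate $b$. Then $D\equiv1$ in (4), $p_0=-1$ and $g(x)=be^{-bx}$, and the three steps apply unchanged.

If $VS_t$ were exponential, then $\mathsf E[S_t^p]$ would have no zeros in $\Re p>-1$. This contradicts Step 4 of the proof of Theorem 2. ∎

## 6. Concluding remarks

**Remark 1.** The classification is incomplete on a bounded range of $t$. We have not computed $t_0$, $\varepsilon$, or a bound for the finite set in Theorem 2(a). In particular, we do not decide whether $S_4$ solves Eq. (1). By Lemmas 1 and 2, a necessary condition is that $\zeta(w)=\zeta(w+2)$ have no nonreal root with $\Re w<0$.

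**Remark 2.** Theorems 2 and 3 concern the form of Eqs. (1) and (2). A second-order equation characterizes $C_t$ and $S_t$ for every $t>0$, once the mean and variance are given. It is an elementary restatement of Bessel's equation, in the spirit of the differential equations in [11].

Put $d=1$ for $C_t$ and $d=3$ for $S_t$. Let $X\ge0$ have mean $\mu=t/d$ and variance $2t/(d^2(d+2))$. With probability $d/((d+2)(t+1))$, let $W$ have the zero-biased density $\mathsf E[X-\mu;\,X>x]/\mathsf{Var}[X]$. Otherwise, let $W$ have the law $x^2dF(x)/\mathsf E[X^2]$. Let $Z_1,Z_2$ be copies of $Z$. With independent summands, the equation
$$Z_1+Z_2\ \stackrel d=\ X+W$$
is equivalent to
$$\Big(1+\frac1t\Big)\hat F'(s)^2=\hat F(s)\Big(\hat F''(s)+\frac{t\hat F(s)+d\,\hat F'(s)}{2s}\Big).$$
For $f=\hat F^{-1/t}$ this becomes $2sf''+d\,f'=f$. The only solution with $f(0)=1$ and finite $f'(0+)$ is $\cosh\sqrt{2s}$ for $d=1$, and $\sinh\sqrt{2s}/\sqrt{2s}$ for $d=3$.

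**Remark 3.** The variables $C_1$ and $S_1$ are the hitting times of 1 by Bessel processes of dimensions 1 and 3 started at 0. Our results suggest a question about general dimension $d>0$. Do all large convolution powers of this hitting time solve Eqs. (1) and (2) exactly when $d<3$?
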